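# How Small Can the Surrogate Loss Be? A Dimension–Sensitivity Law for Test-time Trained Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Belief Flow Filter (BFF) stores a posterior in $P$ weights and updates them by one gradient step on a learned squared residual. Its expressivity guarantee uses $P$ residual coordinates, whereas its implementation uses very few. We determine the price of this compression, up to universal constants in the threshold and the exponent. Let the residual have $r$ coordinates, with $P$ even and $2\le r\le P/4$. Let the update be $\Lambda$-Lipschitz in the weights, and put $\kappa=r\Lambda/P$. For the hardest 1-Lipschitz target update, the best normalized root-mean-square error under Gaussian weights is at least $1-3\kappa$. It equals $\kappa^{-\Theta(r)}$ once $\kappa$ exceeds a universal constant. The same rate governs BFF's excess training loss and operator error on a one-sensor linear-Gaussian system, when the weights encode the posterior mean, the horizon is $T\ge 2P+2$, and $r\gtrsim\log(PT)$. The lower bounds concern a fixed weight-to-belief map, and we show that $P+1$ additional weights can circumvent them.

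## 1 Introduction

A recursive Bayesian filter must both represent a posterior and move it forward in time. Feng, Wang, Zhang and Wu [1] represent it by the weights $\theta\in\mathbb R^P$ of a flow matching model. They move it by one gradient step on a surrogate loss $\|f(\theta)-g(\mathrm{sg}[\theta],o,a)\|^2$, where $\mathrm{sg}$ stops gradients. They prove that this step can realize any continuous update, and conclude that the residual form costs no expressivity [1, Appendix F.3].

That proof takes $f(\theta)=\theta$, so the residual has $r=P$ coordinates. The default implementation has about $10^6$ weights and only $r=6k$ residual coordinates for $k$ sensors. A rank count shows that small $r$ rules out exact realization in general. It does not settle approximation, because a nonlinear head $f$ can turn its gradients rapidly as $\theta$ varies.

How far can the guarantee be extended to small $r$? The answer depends on the Lipschitz constant $\Lambda$ of the update. This constant measures how much one step can amplify a perturbation of the weights, or a gradient propagated back through time.

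We make three contributions.

(1) **A dimension–sensitivity law.** Approximating every 1-Lipschitz update in Gaussian mean square requires $r\Lambda\gtrsim P$. Above this threshold the optimal error is $(r\Lambda/P)^{-\Theta(r)}$ (Theorem 1).

(2) **A universal construction.** The upper bound comes from one rounding map of weight space, independent of the target. It has low rank and is exponentially close to the identity in mean square (Proposition 3).

(3) **Consequences for filtering.** For an explicit system and parametrization satisfying both Lipschitz assumptions of [1, Theorem 3.1], we bound the training loss and operator error along the filter's own trajectory. The rates match when $r$ is at least logarithmic in the dimension and horizon (Theorem 4).

## 2 Background

### 2.1 Problem Setup

A hidden Markov state $s_t\in\mathbb R^n$ produces observations $o_t$. The posterior obeys $b_{t+1}=K(b_t,y_{t+1})$, where $y_{t+1}$ collects the new observation and any action. Weights $\theta$ define a velocity field $u_\theta$ and hence a belief $\Phi(\theta)$.

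Over a horizon $T$, [1] studies two quantities. The *excess loss* $\mathcal L_{\rm ex}$ is the conditional flow matching loss, averaged over $t=1,\dots,T$, minus its value at the true posteriors. The *operator error* is
$$
\mathcal E=\frac1{T-1}\sum_{t=1}^{T-1}\mathbb E\,W_2^2\big(K(\Phi(\theta_t),y_{t+1}),\Phi(\theta_{t+1})\big).
$$

### 2.2 The Update in Weight Space

For heads with values in $\mathbb R^r$ and step size $\eta$, the gradient step is $\theta\mapsto\theta+U(\theta,y)$, where
$$
U(\theta,y)=Df(\theta)^{\top}c(\theta,y),\qquad c=2\eta\,(g-f). \tag{1}
$$
Since $g$ is arbitrary, so is $c$.

We call a measurable $U$ of this form an **$(r,\Lambda)$-update** if, for every $y$:

- $U(\cdot,y)$ is $\Lambda$-Lipschitz;
- $f$ is $C^2$ and $c(\cdot,y)$ is $C^1$ on an open set of full measure.

We place no bound on the size or the derivatives of the heads themselves.

Write $\operatorname{curl}U=(DU-DU^\top)/2$. Almost everywhere $DU=\sum_i c_i\nabla^2f_i+Df^\top Dc$, which is a symmetric matrix plus a matrix of rank at most $r$. Hence
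$$
\operatorname{rank}\operatorname{curl}U\le 2r,\qquad \|\operatorname{curl}U\|\le\Lambda. \tag{2}
$$

## 3 The Dimension–Sensitivity Law

Let $\|W\|_\gamma^2=\mathbb E|W(\theta)|^2$ for $\theta\sim\mathcal N(0,I_P)$. Define
$$
\mathrm{err}(P,r,\Lambda)=\sup_V\ \inf_U\ \frac{\|U-V\|_\gamma}{\sqrt P}.
$$
Here $V$ ranges over smooth 1-Lipschitz fields on $\mathbb R^P$, and $U$ ranges over $(r,\Lambda)$-updates at a fixed input. The constant update $U=V(0)$ shows that $\mathrm{err}\le1$. The construction of [1] gives $\mathrm{err}(P,P,1)=0$.

**Theorem 1 (Dimension–sensitivity law).** *Let $P$ be even, $2\le r\le P/4$, and $\kappa=r\Lambda/P$. Then*
$$
\mathrm{err}(P,r,\Lambda)\ \ge\ \Big(\sum_{j=0}^r(3\kappa)^j\Big)^{-1}\ \ge\ \max\{1-3\kappa,\ (1+3\kappa)^{-r}\}.
$$
*If $\kappa$ exceeds a universal constant, then also*
$$
\mathrm{err}(P,r,\Lambda)\le\kappa^{-r/100}.
$$

Thus the least Lipschitz constant that permits error $\varepsilon\le1/2$ lies between constant multiples of
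$$
\frac Pr\,\varepsilon^{-1/r}\qquad\text{and}\qquad\frac Pr\,\varepsilon^{-100/r}.
$$
Once $r\ge\log(1/\varepsilon)$, high accuracy costs only a constant factor. The factor $P/r$ always remains.

### 3.1 Limits of a Small Residual

The hard updates are those that rotate many directions. For $V(x,x')=(-x',x)$, Gaussian integration by parts and (2) give $\mathbb E\langle U,V\rangle\le2r\Lambda$, whereas $\mathbb E|V|^2=P$. This locates the threshold. The next bound remains informative above it.

**Proposition 2 (Lower bound).** *Let $V$ be affine, and suppose that $\operatorname{curl}V$ has at least $2N$ singular values of size at least $\sigma>0$. If $1\le r\le N-1$, then every $(r,\Lambda)$-update satisfies*
$$
\|U-V\|_\gamma\ \ge\ \sigma\sqrt{2N}\,\Bigg(\sum_{j=0}^r\Big(\frac{r\Lambda}{\sigma(N-1)}\Big)^{j}\Bigg)^{-1}.
$$

The proof is in Appendix D.

### 3.2 Attaining the Limit by Rounding

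Say that a target update has *rank $q$* if $\Delta(\theta,y)=\sum_{j=1}^q c_j(\theta,y)V_j(\theta)$, with all factors smooth in $\theta$. For example, a steady-state Kalman filter with $k$ sensors and no actions has rank $k+1$.

**Proposition 3 (Universal rounding).** *There is a universal $\nu_0$ such that, for $P\ge2$, $1\le m\le P$ and $\nu\ge\nu_0$, some smooth $S:\mathbb R^P\to\mathbb R^P$ has the following properties.*

1. *$S$ is $(\nu^7P/m)$-Lipschitz.*
2. *$\|S-\mathrm{id}\|_\gamma\le\nu^{-m/4}\sqrt P$.*
3. *For every rank-$q$ target $\Delta$, the field $\Delta(S(\theta),y)$ has the form (1) exactly, with $r=q+2m-1$ and heads smooth in $\theta$.*

The proof is in Appendix E. The map $S$ replaces $\theta$ by an average of nearby points of a Poisson cloud. Where the cloud is atypical, it passes gradually to a coarser cloud.

*Proof of Theorem 1.* Apply Proposition 2 to $V(x,x')=(-x',x)$, with $\sigma=1$ and $N-1=P/2-1\ge P/3$.

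For the upper bound, apply Proposition 3 with $q=1$, $m=\lfloor r/2\rfloor\ge r/3$ and $\nu=(\Lambda m/P)^{1/7}$. Pad the residual with a zero coordinate if necessary. Then $V\circ S$ is an $(r,\Lambda)$-update. Its normalized error is at most $(\kappa/3)^{-r/84}$, which is at most $\kappa^{-r/100}$ for large $\kappa$. ∎

## 4 Results for Bayesian Filtering

A running filter visits weights of its own making, and these need not be Gaussian. We therefore ask whether the law persists for $\mathcal L_{\rm ex}$ and $\mathcal E$, and whether additional weights remove it.

### 4.1 Transport with a Single Sensor

Let $R$ be the shift on $\mathbb R^n$, so that $R\mathbf e_i=\mathbf e_{i+1}$ for $i<n$ and $R\mathbf e_n=0$. Consider a tracer carried through $n$ cells, with random inflow and one sensor at the inlet:
$$
s_0\sim\mathcal N(0,I),\qquad s_{t+1}=Rs_t+\xi_{t+1}\mathbf e_1,\qquad o_t=\langle\mathbf e_1,s_t\rangle+\xi'_t\quad(t\ge1).
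$$
The noises are independent $\mathcal N(0,2)$ variables.

The belief $K(b,o)$ is the law of $Rs+(o/2+G)\mathbf e_1$, for independent $s\sim b$ and $G\sim\mathcal N(0,1)$. So $K$ is 1-Lipschitz in $W_2$. The posterior is $b_t=\mathcal N(\mu_t,I)$, where $\mu_0=0$ and
$$
\mu_{t+1}=\mu_t+\Delta^\star(\mu_t,o_{t+1}),\qquad \Delta^\star(\theta,o)=(R-I)\theta+\tfrac o2\,\mathbf e_1 .
$$

Take $P=n$ and $\Phi(\theta)=\mathcal N(\theta,I)$, with its exact flow matching velocity
$$
u_\theta(s,\tau)=\theta+\frac{2\tau-1}{\tau^2+(1-\tau)^2}(s-\tau\theta).
$$
This velocity is 1-Lipschitz in $s$. The model contains every true posterior, so it has no representation error.

**Theorem 4 (The law along the filter's trajectory).** *For this system and this $\Phi$, let $n\ge16$, $T\ge2n+2$, $1\le r\le n/4$, and $\kappa=r\Lambda/n$.*

*(a) Every $(r,\Lambda)$-update, from any initial weight, satisfies*
$$
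\min\{\mathcal L_{\rm ex},\,n^2\mathcal E\}\ \ge\ \frac{n}{21(2+\Lambda)^2}\Big(\sum_{j=0}^r(8\kappa)^j\Big)^{-2}.
$$

*(b) There is a universal $C$ such that, if $\kappa\ge C$ and $r\ge C\log(nT)$, some $(r,\Lambda)$-update with smooth heads and $\theta_0=0$ satisfies*
$$
\max\{\mathcal L_{\rm ex},\mathcal E\}\le\kappa^{-r/100}.
$$

The proof is in Appendix F. Under the conditions of (b), the optimal values of both quantities are $\kappa^{-\Theta(r)}$.

If instead $\Lambda=O(1)$ and $r=o(n)$, the excess loss is at least of order $n$. This is the order attained by ignoring the sensor. The exact update $\Delta^\star$ is itself 2-Lipschitz and has rank two, so the obstruction comes from the gradient form (1).

### 4.2 Additional Weights

Call a weight *idle* if it takes part in the gradient step but does not enter $\Phi$.

**Proposition 5 (Idle weights).**

*(a) Every rank-$q$ update on $P$ weights can be executed exactly with $r=q+1$ and $P+1$ suitably initialized idle weights.*

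*(b) In the setting of Section 4.1, suppose that there are $P'$ idle weights, that the initialization is deterministic, and that the heads are smooth in all arguments. Exact filtering through time $n+1$ requires $r+P'\ge\lfloor n/2\rfloor$.*

The proof is in Appendix G.

## 5 Conclusion

The expressivity guarantee of BFF extends to small residuals in a mean-square sense. For a fixed parametrization, the worst-case price is a Lipschitz constant of order $P/r$. Once this price is paid, the error decays exponentially in $r$, and in the worst case no faster.

## A Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a_+=\max(a,0)$. The letter $C$ denotes a universal constant that may change between lines. Inequalities involving $\nu$ hold once the universal constant $\nu_0$ is large enough.

## B Related Works

**Expressivity of test-time training.** The closest result is the residual-pullback proposition of [1], which treats $r=P$. Test-time training as a recurrent layer is developed in [2]. For linear recurrences, [3, 4] relate state tracking to the spectrum of the transition matrix and to the number of Householder factors. Wakayama [5] studies the choice of update directions in a locally linearized model. Our heads are arbitrary nonlinear functions. Trading size against a Lipschitz constant recalls the law of robustness [6], which concerns interpolation of noisy data. We know of no earlier bound that determines the joint dependence on $P$, $r$ and $\Lambda$ for updates of the form (1).

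**Combinations of gradients.** Exact representation in the form (1) is the classical problem of Pfaff, and the rank condition (2) is standard [7]. Alberti [8] shows that a vector field agrees with a single gradient outside a set of small measure, with no Lipschitz control on that gradient. Appendix D uses the telescoping argument behind weak continuity of wedge products and Jacobians [9, 10], together with a form of Wirtinger's inequality. Our addition is the Gaussian-weighted estimate with the correct dependence on $r$ and $P$.

**Random partitions.** Pushing space onto a low-dimensional complex goes back to [11]. We borrow gluing across scales and random partitions of unity from Lipschitz extension theory [12, 13]. The use of round random cells in place of cubes is also the idea behind [14]. The new ingredient is Lemma 6, which keeps fewer than $m$ bumps varying throughout a ball whose radius is of order $m/P$ times the rounding scale.

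## C Limitations, Discussion and Future Work

**Constants.** The thresholds and exponents in our upper and lower bounds differ by universal factors, which we have not optimized. The upper bound does not cover $r=1$.

**Finite capacity.** Proposition 3 is an existence result, as is the proposition in [1]. Its heads may need exponentially large networks, and its accuracy is in mean square. The lower bounds hold at any capacity.

**Learned parametrizations.** BFF trains its backbone, and hence $\Phi$, together with the heads. Our lower bounds therefore do not show that the trained models of [1] fail. They show that a small residual with moderate sensitivity can succeed only if the parametrization is favorable. Proposition 5(a) illustrates that changing the parametrization can matter.

## D Proof of Proposition 2

**Reduction to dimension $2N$.** Choose a $2N$-dimensional invariant subspace $W$ of $\operatorname{curl}V$ on which all singular values are at least $\sigma$. Restrict $U$ and $V$ to a translate of $W$, and project their values onto $W$. By Fubini's theorem, (2) holds almost everywhere on almost every translate. It suffices to prove the bound on each such translate and then integrate its square. So assume $P=2N$.

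Identify vector fields with 1-forms, and set
$$
\omega=\tfrac12dV,\qquad \beta=\tfrac12dU,\qquad \alpha=\tfrac12(U-V).
$$
Up to sign, the matrices of $\omega$ and $\beta$ are $\operatorname{curl}V$ and $\operatorname{curl}U$. In suitable orthonormal coordinates, $\omega=\sum_{i=1}^N\sigma_i\,dx_i\wedge dx_i'$ with $\sigma_i\ge\sigma$. Put $\Pi=\prod_i\sigma_i$, so that $\omega^N=N!\,\Pi\,\mathrm{vol}$.

**An integral identity.** Let $\varphi$ be the Gaussian density, and let $\Omega=\sum_{j=0}^r\beta^j\wedge\omega^{N-1-j}$. Telescoping gives
$$
(\omega-\beta)\wedge\Omega=\omega^N-\beta^{r+1}\wedge\omega^{N-1-r}.
$$
If $U$ is smooth and Lipschitz, then $\Omega$ is closed and $d\alpha=\beta-\omega$. Stokes' theorem gives
$$
\int\varphi\,\big(\omega^N-\beta^{r+1}\wedge\omega^{N-1-r}\big)=\int d\varphi\wedge\alpha\wedge\Omega .
$$
This identity extends to every Lipschitz $U$ by mollification and dominated convergence. For our $U$, (2) gives $\beta^{r+1}=0$ almost everywhere. Since $d\varphi=-\varphi\,\theta$,
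$$
N!\,\Pi\le\sum_{j=0}^r\mathbb E\,\big|\theta\wedge\alpha\wedge\beta^j\wedge\omega^{N-1-j}\big|. \tag{3}
$$

**A pointwise bound.** For any 1-forms $v_1,\dots,v_{2l}$,
$$
|v_1\wedge\dots\wedge v_{2l}\wedge\omega^{N-l}|\le(N-l)!\,\Pi\,\sigma^{-l}\prod_a|v_a|. \tag{4}
$$
By Gram–Schmidt, it suffices to check this for orthonormal $v_a$. Put $\tilde\omega=\sum_i\sigma_i^{-1}dx_i\wedge dx'_i$. Expanding $\omega^{N-l}$ shows that the left side equals
$$
(N-l)!\,\Pi\,\big|\langle v_1\wedge\dots\wedge v_{2l},\tilde\omega^l/l!\rangle\big|=(N-l)!\,\Pi\,\big|\operatorname{Pf}(\tilde\omega(v_a,v_b))_{a,b}\big|.
$$
This $2l\times2l$ matrix has norm at most $1/\sigma$. The square of its Pfaffian is its determinant, which proves (4).

**Conclusion.** By (2), at almost every point $\beta$ is a sum of $r$ terms $\lambda_i\,v_i\wedge v_i'$, with unit vectors $v_i,v_i'$ and $|\lambda_i|\le\Lambda$. Hence $\beta^j$ is $j!$ times a sum of $\binom rj$ products of $j$ such terms. Applying (4) with $l=j+1$ in (3) yields
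$$
N!\le\tfrac12\,\mathbb E\big[|\theta|\,|U-V|\big]\sum_{j=0}^r j!\binom rj\Lambda^j\,(N-1-j)!\,\sigma^{-j-1}.
$$
The expectation is at most $\sqrt{2N}\,\|U-V\|_\gamma$. Dividing by $N!$ gives
$$
1\le\frac{\|U-V\|_\gamma}{\sigma\sqrt{2N}}\sum_{j=0}^r\frac{\binom rj}{\binom{N-1}j}\Big(\frac\Lambda\sigma\Big)^j.
$$
Finally, $\binom rj/\binom{N-1}j\le(r/(N-1))^j$ because $r\le N-1$. ∎

## E Proof of Proposition 3

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[3/4,\infty)$.

### E.1 Rounding at One Scale

Take a homogeneous Poisson process in $\mathbb R^P$ with $M=\nu m$ expected points per unit ball. Put $w=\nu^{-4}$. For its points $z$, define
$$
v_z(x)=\tfrac P2\big(|z-x|^2-1\big),\qquad \psi_z=\chi(v_z/w),\qquad Z=\sum_z\psi_z,\qquad Q=\frac1Z\sum_z\psi_z\,z,
$$
where $Q$ is defined on $\{Z>0\}$.

**Lemma 6.** *There is a universal $C_0\ge1$ with the following property. For each $x_0$ there is an event of probability at least $1-\nu^{-m}$, determined by the points within distance $2$ of $x_0$, on which every $x$ with $|x-x_0|\le\rho_0:=\sqrt m/(P\nu^5)$ satisfies:*

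*(i) fewer than $m$ points have $v_z(x)\in[0,w]$;*

*(ii) $Z(x)\ge M/4$;*

*(iii) $|Q(x)-x|\le C_0/\sqrt m$;*

*(iv) $\|DQ(x)\|\le C_0\nu^4P/m$.*

*Proof.* Take $x_0=0$, and write $v_z=v_z(0)$ and $\hat z=z/|z|$. Points with $|z|>2$ do not affect the claims, so discard them. The expected number of points with $v_z\le v$ is at most
$$
M(1+2v/P)_+^{P/2}\le Me^v .
$$
For $|v|\le2w$ it equals the left side, whose derivative there is at most $2M$.

**The event.** We impose three conditions.

(E1) The number of points with $v_z\le0$ lies in $[M/2,2M]$. By Chernoff's bound this fails with probability at most $2e^{-M/8}$.

(E2) Fewer than $m/2$ points have $|v_z|\le2w$. This count is Poisson with mean at most $8m\nu^{-3}$. So the condition fails with probability at most $(16e\nu^{-3})^{m/2}$.

(E3) For every $u$ in a fixed $\frac12$-net of the unit sphere, of size at most $5^P$,
$$
\sum_z\Big(\tfrac P4\langle\hat z,u\rangle^2-2(v_z-1)_+\Big)_+\le9M+2P .
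$$

To estimate the probability of (E3), we use Campbell's formula $\mathbb E\exp\sum_zF(z)=\exp\int(e^F-1)$, where the integral is against the intensity. We also use $e^{a_+}-1\le e^a$. By Jensen's inequality, the spherical average of $e^{P\langle\hat z,u\rangle^2/4}$ is at most its Gaussian counterpart, $\sqrt2$. The radial integral of $e^{-2(v_z-1)_+}$ is at most
$$
\int_1^\infty2e^{-2(v-1)}Me^v\,dv=2eM .
$$
The sum in (E3) therefore has exponential moment at most $e^{8M}$. By Markov's inequality and a union bound, (E3) fails with probability at most $5^Pe^{-M-2P}\le e^{-M}$.

The three failure probabilities sum to at most $\nu^{-m}$. Assume (E1)–(E3) from now on.

**A uniform operator norm bound.** For $|x|\le\rho_0$, let $I(x)=\{z:v_z(x)\le w\}$. Let $A(x)$ be the squared norm of the matrix with columns $\hat z$, $z\in I(x)$. Passing to the net loses at most a factor of two in this norm, so (E3) gives
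$$
\tfrac P{16}A(x)\le9M+2P+2\sum_{z\in I(x)}(v_z-1)_+ .
$$
Put $p_z=P\langle z,x\rangle$, so that
$$
v_z(x)=v_z-p_z+\tfrac P2|x|^2 .
$$
For $z\in I(x)$ this implies $v_z-1\le p_z-\frac12\le p_z^2/2$. Hence
$$
2\sum_{z\in I(x)}(v_z-1)_+\le\sum_{z\in I(x)}p_z^2\le4m\nu^{-10}A(x)\le\tfrac P{32}A(x).
$$
Since $M\le\nu P$, we conclude that $A(x)\le C\nu$ throughout the ball.

**Counting points.** Applying this bound at both $x$ and $0$ gives
$$
\sum_{z\in I(x)\cup I(0)}p_z^2\le Cm\nu^{-9}.
$$
So at most $Cm/\nu<m/2$ points of $I(x)\cup I(0)$ have $|p_z|>w$. Call these points exceptional. Since $\frac P2|x|^2\le w$, every other point of this set has $v_z(x)-v_z\in[-w,2w]$. For nonexceptional points we obtain three implications.

- If $v_z(x)\in[0,w]$, then $|v_z|\le2w$. With (E2), this proves (i).
- If $v_z<-2w$, then $\psi_z(x)=1$. Hence $Z(x)\ge M/2-m$, which proves (ii).
- If $z\in I(x)$, then $v_z\le2w$. Hence $|I(x)|\le2M+m\le3M$.

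**Displacement and derivative.** Let $Y$ have columns $z-x$ for $z\in I(x)$. Then
$$
\|Y\|\le2\sqrt{A(x)}+\sqrt{3M}\,\rho_0\le C\sqrt\nu .
$$
Since $\sum_z\psi_z^2\le Z$, we get $|Q(x)-x|\le\|Y\|/\sqrt{Z(x)}\le C/\sqrt m$. This is (iii).

It follows that the matrix $Y'$ with columns $z-Q(x)$ also has norm at most $C\sqrt\nu$. Finally,
$$
DQ=\frac1Z\sum_z(z-Q)\nabla\psi_z^\top=-\frac{P}{wZ}\,Y'\operatorname{diag}\big(\chi'(v_z(x)/w)\big)\,Y^\top, \tag{5}
$$
so $\|DQ\|\le CP\nu/(wM)=C\nu^4P/m$. ∎

### E.2 Gluing the Scales

Set
$$
J=\lceil m\log_2\nu\rceil,\qquad \delta_l=2^{-l}\nu^{1/8}\sqrt P\quad(0\le l\le J),\qquad \rho=\frac m{P\nu^6}.
$$
For $1\le l\le J$, take an independent copy of the construction above, dilated by $\delta_l\sqrt m/C_0$. Denote its bumps by $\psi_{l,z}$ and its rounding map by $Q_l$. Let $B_l$ be the dilate of the set where any of (i)–(iv) fails. Outside $B_l$,
$$
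|Q_l(x)-x|\le\delta_l,\qquad \|DQ_l(x)\|\le C_0\nu^4P/m .
$$
For fixed $x$, the level-$l$ event of Lemma 6 implies $\operatorname{dist}(x,B_l)\ge\rho\delta_l$.

Define a local scale by
$$
\lambda_0(x)=\max\Big\{0,\ |x|-\delta_0,\ \max_{1\le l\le J}4\big(\delta_l-\operatorname{dist}(x,B_l)/\rho\big)\Big\}.
$$
This function is $(4/\rho)$-Lipschitz. Mollify it to obtain a smooth $\lambda$ with the same Lipschitz bound and $|\lambda-\lambda_0|\le\delta_J$.

Put $\zeta_l=\chi(\lambda/\delta_l-1)$ for $1\le l\le J$, and put $\zeta_0=1$, $\zeta_{J+1}=0$ and $Q_0=0$. The functions $\beta_l=\zeta_l-\zeta_{l+1}$ form a partition of unity. Define
$$
S=\sum_{l=0}^J\beta_lQ_l .
$$

For $l\ge1$, the support of $\beta_l$ lies in $\{\lambda\le2\delta_l\}$. On that set $\lambda_0\le3\delta_l$, so $\operatorname{dist}(x,B_l)\ge\rho\delta_l/4$. Each $Q_l$ is thus used only away from its bad set, and $S$ is smooth. Moreover,
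$$
|S(x)-\zeta_1(x)x|\le\delta_1\ \text{ for all }x,\qquad S(x)=Q_J(x)\ \text{ if }\lambda_0(x)=0. \tag{6}
$$

**Lipschitz constant.** The function $\zeta_l$ varies only where $\lambda\in[\frac54\delta_l,\frac74\delta_l]$, and these intervals are disjoint. Near any point, $S$ is therefore either a single $Q_l$ or a transition $\zeta_lQ_l+(1-\zeta_l)Q_{l-1}$.

In a transition, $|Q_l-Q_{l-1}|\le6\delta_l$. For $l=1$ this uses $|x|\le\delta_0+3\delta_1$. Also $|\nabla\zeta_l|\le C/(\rho\delta_l)$. Hence
$$
\|DS\|\le C/\rho+C_0\nu^4P/m\le\nu^7P/m .
$$

**Accuracy.** For fixed $|x|\le\delta_0$, we have $\lambda_0(x)=0$ with probability at least $1-J\nu^{-m}$. By (6), $|S(x)-x|\le|x|+\delta_1$ always holds. Averaging over the clouds gives
$$
\mathbb E\|S-\mathrm{id}\|_\gamma^2\le\delta_J^2+4\delta_0^2J\nu^{-m}+4\,\mathbb E\big[|\theta|^2\mathbf 1_{|\theta|>\delta_0}\big].
$$
Here $\delta_J\le\delta_0\nu^{-m}$ and $J\le\nu^{m/8}$. Gaussian concentration gives
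$$
\Pr(|\theta|>\delta_0/2)\le\nu^{-2P}. \tag{7}
$$
By Cauchy–Schwarz, the last term is then at most $8P\nu^{-P}$. The total is at most $P\nu^{-m/2}$, so some realization of the clouds has property 2. Property 1, and property 3 below, hold for every locally finite realization.

### E.3 Realization as a Gradient Step

Assign distinct positive numbers $a_{l,z}$ to the bumps. Define $h=(\lambda,h_1,\dots,h_{2m-2})$ by
$$
h_j=\sum_{l=1}^J\sum_z a_{l,z}^{\,j-1}\,\beta_l\,\psi_{l,z}.
$$
The sums are locally finite, so $h$ is smooth.

Near any point, at most two levels are in use. By (i), each has at most $m-1$ bumps that are nonconstant there. So at most $2m-2$ of the fields $X_{l,z}=\beta_l\nabla\psi_{l,z}$ are nonzero in a small neighborhood. Since each $\beta_l$ is a function of $\lambda$,
$$
\nabla h_j=\sum_{l,z}a_{l,z}^{\,j-1}X_{l,z}+(\text{a smooth function})\,\nabla\lambda .
$$
Inverting a Vandermonde matrix expresses each $X_{l,z}$ locally as a smooth combination of the rows of $Dh$.

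By (5), every row of $DS$ is a smooth combination of $\nabla\lambda$ and the $X_{l,z}$. Thus $DS=\Gamma\,Dh$ locally, for a smooth matrix $\Gamma$. This equation is linear in $\Gamma$, so a partition of unity gives a global smooth $\Gamma$.

Given $\Delta=\sum_{j\le q}c_jV_j$, let $F_j(\theta)=\langle V_j(S(\theta)),\theta\rangle$. Differentiating gives
$$
V_j(S(\theta))=\nabla F_j(\theta)-Dh(\theta)^\top\,\Gamma(\theta)^\top DV_j(S(\theta))^\top\theta .
$$
Multiply by $c_j(S(\theta),y)$ and sum over $j$. The result is (1) with $f=(F_1,\dots,F_q,h)$, which has $q+2m-1$ coordinates. ∎

## F Proof of Theorem 4

Write $d_t=\theta_t-\mu_t$, and let $\|\cdot\|_2$ denote the root mean square. We have
$$
u_{\theta_t}-u_{\mu_t}=\frac{1-\tau}{\tau^2+(1-\tau)^2}\,d_t ,
$$
and the square of the scalar factor integrates to $\pi/4$ over $[0,1]$. Therefore
$$
\mathcal L_{\rm ex}=\frac\pi{4T}\sum_{t=1}^T\|d_t\|_2^2,\qquad \mathcal E=\frac1{T-1}\sum_{t=1}^{T-1}\|d_{t+1}-Rd_t\|_2^2. \tag{8}
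$$

### F.1 Lower Bound

The singular values of $(R-R^\top)/2$ are $|\cos(\pi j/(n+1))|$ for $1\le j\le n$. With $N=\lfloor(n+1)/3\rfloor$, exactly $2N$ of them are at least $1/2$. Also $N-1\ge n/4$, because $n\ge16$.

The variables $o_t/2$ are independent standard Gaussians. So for $t\ge n$, $\mu_t$ is standard Gaussian and independent of $o_{t+1}$. Put $\varepsilon=(\sum_{j=0}^r(8\kappa)^j)^{-1}$. Proposition 2, applied at each value of $o_{t+1}$, gives
$$
\sqrt{N/2}\;\varepsilon\le\|U(\mu_t,o_{t+1})-\Delta^\star(\mu_t,o_{t+1})\|_2\le\|d_{t+1}\|_2+(1+\Lambda)\|d_t\|_2 .
$$
The second inequality uses $d_{t+1}-d_t=U(\theta_t,o_{t+1})-\Delta^\star(\mu_t,o_{t+1})$.

Take the Euclidean norm over $t=n+1,\dots,T-1$. There are at least $T/2$ such indices, so
$$
\frac1T\sum_{t=n+1}^T\|d_t\|_2^2\ge\frac{n\,\varepsilon^2}{16(2+\Lambda)^2}. \tag{9}
$$
With (8), this proves the bound on $\mathcal L_{\rm ex}$.

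Since $R^n=0$, for $t\ge n+1$ we have
$$
d_t=\sum_{j=0}^{n-1}R^j(d_{t-j}-Rd_{t-j-1}).
$$
By Cauchy–Schwarz, the left side of (9) is at most $n^2\mathcal E$. This proves (a).

### F.2 Upper Bound

Take $m=\lfloor(r-1)/2\rfloor\ge r/3$ and $\nu=(\Lambda m/2n)^{1/7}\ge(\kappa/6)^{1/7}$. Let $S$ be the random map of Appendix E. Since $\Delta^\star$ has rank two and is 2-Lipschitz, $U(\theta,o)=\Delta^\star(S(\theta),o)$ is an $(r,\Lambda)$-update.

Put $p=\nu^{-m}$. If the constant in (b) is large enough, then $p$ is as small as we need, and each of $T$, $J$ and $\delta_0$ is at most $p^{-1/100}$.

The weights $\theta_t$ depend on $S$, so we cannot apply Lemma 6 at $\theta_t$ directly. We compare them with a second trajectory.

**A comparison trajectory.** Let $\tilde S(x)=Q_J(x)$ if the level-$J$ event of Lemma 6 holds at $x$, and let $\tilde S(x)=x$ otherwise. Then $|\tilde S(x)-x|\le\delta_J$. Both this event and $\tilde S(x)$ depend only on level-$J$ points within distance $2\sqrt m\,\delta_J\le 2T\delta_J$ of $x$.

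Define $\tilde\theta_t$ by running the filter with $\tilde S$ in place of $S$. Its error satisfies
$$
\tilde d_{t+1}=R\tilde d_t+(R-I)\big(\tilde S(\tilde\theta_t)-\tilde\theta_t\big),
$$
so $|\tilde d_t|\le2T\delta_J$ for $t\le T$.

**Independence.** For $0\le t<T$, let $D_t$ be the ball of radius $4T\delta_J$ about $\mu_t$. For $t\ne t'$, the first coordinate of $\mu_t-\mu_{t'}$ has density at most $1/2$. The balls are therefore disjoint except with probability at most $4T^3\delta_J$.

Condition on observations for which they are disjoint. Then $\tilde\theta_t$ is determined by the level-$J$ points in $D_0,\dots,D_{t-1}$. These are independent of the level-$J$ points in $D_t$ and of all other levels. Each of the $J$ events of Lemma 6 at $\tilde\theta_t$ thus fails with probability at most $p$.

Also $|\tilde\theta_t|\le\delta_0$ unless $|\mu_t|>\delta_0/2$. By (7), the latter has unconditional probability at most $p$. Hence, outside an event of probability
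$$
4T^3\delta_0p+T(J+1)p\le p^{0.9},
$$
all these events hold and $\lambda_0(\tilde\theta_t)=0$ for every $t<T$. By (6) and induction, $\theta_t=\tilde\theta_t$ for all $t\le T$.

**The remaining event.** The first part of (6) always gives
$$
|\theta_{t+1}|\le\big|(1-\zeta_1)\theta_t+\zeta_1R\theta_t\big|+2\delta_1+\tfrac12|o_{t+1}|\le|\theta_t|+\delta_0+\tfrac12|o_{t+1}| .
$$
Thus $(\mathbb E|d_t|^4)^{1/4}\le CT\delta_0$. Averaging over observations and clouds, and using Cauchy–Schwarz,
$$
\mathbb E|d_t|^2\le4T^2\delta_J^2+CT^2\delta_0^2\,p^{0.45}\le p^{1/3}/8 .
$$
Fix clouds for which $\frac1T\sum_t\|d_t\|_2^2\le p^{1/3}/8$. By (8), both $\mathcal L_{\rm ex}$ and $\mathcal E$ are at most
$$
p^{1/3}\le(\kappa/6)^{-r/63}\le\kappa^{-r/100}. \qquad ∎
$$

## G Proof of Proposition 5

**(a)** We use a nonlinear version of the familiar embedding of a matrix into a symmetric matrix of twice the size. Add idle weights $z\in\mathbb R^P$ and $\varsigma\in\mathbb R$, and define
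$$
f_0=-|z|^2-\varsigma^2,\qquad f_j=\Big\langle\theta-\tfrac{3\varsigma-\varsigma^3}{2}\,z,\ V_j(\theta)\Big\rangle\quad(1\le j\le q).
$$
At a point $(\theta,\varsigma\theta,\varsigma)$ with $\varsigma=\pm1$,
$$
\nabla f_0=(0,-2\varsigma\theta,-2\varsigma),\qquad \nabla f_j=(V_j,-\varsigma V_j,0).
$$
The step $\nabla f_0+\sum_jc_j\nabla f_j$ sends this point to $(\theta+\Delta,\,-\varsigma(\theta+\Delta),\,-\varsigma)$, which has the same form. Starting from $(\theta_0,\theta_0,1)$, the first block follows the target exactly.

**(b)** The observations $o_1,\dots,o_n$ are linear functions of $\mu_n$. The idle weights at time $n$ are therefore a smooth function $z(\mu_n)$.

Let $U_1$ be the block of the update that acts on $\theta$. Exactness and continuity give
$$
U_1(\mu,z(\mu),o)=\Delta^\star(\mu,o)\quad\text{for all }\mu,o .
$$
Differentiating in $\mu$ writes $R-I$ as a symmetric matrix plus a matrix of rank at most $r+P'$. Hence
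$$
2\lfloor n/2\rfloor=\operatorname{rank}(R-R^\top)\le2(r+P'). \qquad ∎
$$
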